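# Tight Rates for Training Uniformly Conditioned Models on the Logistic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When the tangent kernel of a smooth model stays well conditioned, gradient descent drives the logistic loss to zero. The known guarantee, however, carries an extra factor $n$, the number of samples, compared with the square loss. We determine how much of this factor is necessary. We consider models whose outputs start at zero, are Lipschitz and smooth with fixed, sufficiently large constants, and have tangent kernel at least the identity on a large enough ball. For large $n$ and $e^{-n}\le\varepsilon\le 1/400$, gradient descent with the usual constant step needs $\Theta(n^2+n/\varepsilon)$ iterations in the worst case to reach logistic loss $\varepsilon$. Over all randomized algorithms with local access to the averaged loss, the dimension-free complexity is $\Theta(n^{3/2}+n\log(1/\varepsilon))$, and normalized gradient descent attains it. For fixed $\varepsilon$, training the same models on a square loss reaches the same logistic loss in $O(n)$ iterations. The hard models are built for this purpose: they force the loss to concentrate on a bounded number of samples.

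## 1. Introduction

Scaman, Malherbe and Dos Santos (2022) extended the Łojasiewicz analysis of over-parameterized models from the square loss to general losses. They showed that if the loss satisfies a Kurdyka-Łojasiewicz (KL\*) inequality with function $\varphi$, and the tangent kernel is uniformly conditioned, then the empirical risk satisfies one too. Their Lemma 5.5 has two cases. When $\varphi^2$ is convex, as for the square loss, the resulting time bound is proportional to $n$. Otherwise it is proportional to $n^2$. The logistic loss, or binary cross-entropy, falls in the second case. The authors point out that the extra factor could be prohibitive, and they leave the tightness of their rates open.

The factor comes from states in which one sample carries the whole loss, so it is easy to realize by initializing in such a state. Training normally starts from small outputs, where all samples have about the same loss, and linear models started there do not pay the factor. One might therefore expect a finer analysis, or a better optimizer, to remove it. We show that the first is impossible and that the second removes exactly its square root. With all outputs initialized at zero, our contributions are:

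1. Matching upper and lower bounds for gradient descent (GD) with a stable constant step. The lower bound holds even for almost linear models, with smoothness constant $O(\log^2 n/n)$.
2. A lower bound of $\Omega(n^{3/2}+n\log(1/\varepsilon))$ queries, in high dimension, for every randomized algorithm with local access to the averaged logistic loss. Normalized GD matches it.
3. The exact order of the radius on which the assumptions must hold for such algorithms. For fixed $\varepsilon$ it is $n$, although solutions exist at distance $O(\sqrt n)$.

Together these give a separation between the logistic and square losses that does not depend on the optimizer (Table 1).

*Table 1. Radius and worst-case time needed to reach logistic loss $\varepsilon\in[e^{-n},1/400]$ from zero outputs, for large $n$ and fixed, sufficiently large regularity constants.*

| Objective | Radius | Time (GD) | Time (best local algorithm) |
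|---|---|---|---|
| Logistic (Scaman et al.) | $O(n\log\frac1\varepsilon)$ | $O(n^2/\varepsilon)$ | |
| Logistic (this paper) | $\Theta(n+\sqrt n\log\frac1\varepsilon)$ | $\Theta(n^2+n/\varepsilon)$ | $\Theta(n^{3/2}+n\log\frac1\varepsilon)$ |
| Square surrogate | $O(\sqrt n\log\frac1\varepsilon)$ | $O(n\log^2\frac1\varepsilon)$ | |

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 describes the hard models. Appendix A contains the proofs.

## 2. Related Works

**Lower Bounds in Non-Convex Optimization.** Carmon et al. (2020) proved lower bounds for finding stationary points with randomly rotated zero-chains, building on Nemirovski & Yudin (1983) and Woodworth & Srebro (2016). Yue et al. (2023) and Masiha et al. (2026) gave lower bounds under Łojasiewicz conditions. Those works are free to choose the objective. Here the loss is prescribed, and only the model can be chosen, subject to a constraint on its whole Jacobian. We borrow the rotation argument and the form of the links from Carmon et al. We need a different chain, with a smaller Lipschitz constant.

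**Over-Parameterized Models and the Logistic Loss.** For the square loss, uniform conditioning gives linear convergence along a short path (Oymak & Soltanolkotabi, 2019; Liu et al., 2022). Hui & Belkin (2021) found experimentally that this loss is competitive for classification.

For the logistic loss, most analyses use a margin, which uniform conditioning makes at least of order $n^{-1/2}$. For linear models, large adaptive steps then reach any accuracy in $O(n)$ iterations (Zhang et al., 2025). For sufficiently wide two-layer networks, GD behaves as in the linear case (Ji & Telgarsky, 2020; Taheri & Thrampoulidis, 2023a). Normalized GD was studied for linear models by Nacson et al. (2019) and for networks by Taheri & Thrampoulidis (2023b).

Our upper bounds are short applications of these known techniques. The main contribution is the lower bounds. We know of no earlier lower bound that is superlinear in $n$ in this setting.

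## 3. Optimization Setup

Let $g_\theta$ be a scalar model and $(x_i,y_i)_{i\le n}$ a dataset with $y_i\in\{\pm1\}$. Write
$$z_i(\theta)=-y_i\,g_\theta(x_i),\qquad \ell(t)=\log(1+e^t),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(z_i(\theta)).$$
We identify the model with the $C^1$ map $z:\mathbb R^d\to\mathbb R^n$. If $J$ is its Jacobian, then $JJ^\top$ has the same spectrum as the tangent kernel matrix. Training starts at $\theta_0=0$, and $\mathcal B(R)$ is the closed ball of radius $R$ around that point.

**Assumption 3.1 (Regularity).** On $\mathcal B(R)$, each $\nabla z_i$ has norm at most $L$ and is $\beta$-Lipschitz.

**Assumption 3.2 (Uniform conditioning).** On $\mathcal B(R)$, $\|J(\theta)^\top b\|\ge\|b\|$ for all $b\in\mathbb R^n$.

**Assumption 3.3 (Zero outputs).** $z(0)=0$.

Let $\mathcal M_n(L,\beta,R)$ be the class of such models, in all dimensions $d$. The first two assumptions are Assumptions 5.2 and 5.3 of Scaman et al. (2022), after rescaling $\theta$ so that their $\mu$ equals 1. They imply $L\ge1$. The third only makes lower bounds stronger.

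The objective is $\bar\beta$-smooth on the ball, with $\bar\beta=\beta+L^2/4$. GD is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$ with $0<\eta\le1/\bar\beta$. For $0<\varepsilon<\log2$, set
$$\mathcal T_\varepsilon=\min\{t:\mathcal L(\theta_t)\le\varepsilon\},\qquad \rho_\varepsilon=n+\sqrt n\log(1/\varepsilon).$$

A *local algorithm* chooses query points anywhere in $\mathbb R^d$, as measurable functions of a random seed and of earlier answers. The answer at $\theta$ depends only on the restriction of $\mathcal L$ to an arbitrarily small neighborhood of $\theta$. It may contain the value and every derivative that exists. The output counts as a query.

This definition includes momentum, line search, adaptive steps and injected Gaussian noise. It excludes access to individual samples.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $t_+=\max\{t,0\}$. Scalar functions act coordinatewise. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We have not optimized them, and some are very far from 1.

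## 4. Convergence Rates Under Uniform Conditioning

### 4.1. Upper Bounds

Lemma 5.5 of Scaman et al. gives $\|\nabla\mathcal L\|\ge(1-e^{-\mathcal L})/n$. This can be improved when the loss is small.

**Lemma 4.1.** *Under Assumption 3.2, on $\mathcal B(R)$,*
$$\|\nabla\mathcal L\|\ \ge\ \frac{\|\ell'(z)\|}{n}\ \ge\ \varphi_n(\mathcal L),\qquad\text{where }\ \varphi_n(x)=\frac12\min\Big\{\frac1n,\frac{x}{\sqrt n}\Big\}.$$

**Proposition 4.2.** *Let $z\in\mathcal M_n(L,\beta,R)$ with $R\ge8\rho_\varepsilon$. Then GD satisfies*
$$\mathcal T_\varepsilon\le1+\frac8\eta\Big(n^2+\frac n\varepsilon\Big).$$
*Normalized GD, which moves a distance $\gamma=1/((\beta+3L^2)\sqrt n)$ along $-\nabla\mathcal L$ at each step, satisfies*
$$\mathcal T_\varepsilon\le1+4(\beta+3L^2)\big(n^{3/2}+n\log(1/\varepsilon)\big).$$

For comparison, the standard analysis of the square loss (Liu et al., 2022) gives the following. Accuracy is still measured by $\mathcal L$.

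**Proposition 4.3.** *Let $M=\log(2/\varepsilon)$ and $z\in\mathcal M_n(L,\beta,R)$ with $R\ge3M\sqrt n$. Run gradient descent on $Q=\|z+M\mathbf 1\|^2/(2n)$ with step $1/(L^2+\beta M)$. Its iterates stay in $\mathcal B(2M\sqrt n)$, and $\mathcal L(\theta_t)\le\varepsilon$ for all*
$$t\ge2n(L^2+\beta M)\log(2M/\varepsilon).$$

### 4.2. Lower Bound for Gradient Descent

**Theorem 4.4.** *There are universal constants $c,C,n_0$ with the following property. Let $n\ge n_0$, $\varepsilon\le1/400$, $L\ge6$ and $\beta\ge C\log^2n/n$. Some model in $\mathcal M_n(L,\beta,\infty)$ with at most $n+1$ parameters makes GD satisfy*
$$\mathcal T_\varepsilon\ge\frac c\eta\Big(n^2+\frac n\varepsilon\Big)\qquad\text{for every }\eta\in(0,1/\bar\beta].$$

The assumptions hold here on the whole parameter space. Zero noise satisfies the noise assumption of Scaman et al., so the theorem also limits any guarantee for their stochastic method.

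The condition on $\beta$ is nearly optimal, as the following adaptation of an argument of Taheri & Thrampoulidis (2023a) shows.

**Proposition 4.5.** *Let $M=2+\log(2/\varepsilon)$, $\beta\le1/(nM^2)$ and $R\ge8\rho_\varepsilon$. On every model in $\mathcal M_n(L,\beta,R)$, GD satisfies $\mathcal T_\varepsilon\le2nM^2/(\eta\varepsilon)$.*

For fixed $\varepsilon$, the whole extra factor $n$ thus appears between $\beta\asymp1/n$ and $\beta\asymp\log^2n/n$.

### 4.3. Lower Bound for All Local Algorithms

**Theorem 4.6.** *There are universal constants $c,L_0,\beta_0,n_0$ with the following property. Let $n\ge n_0$, $\varepsilon\le1/400$, $0<R<\infty$ and $N\in\mathbb N$. Suppose that either*

*(a) $\varepsilon\ge e^{-n}$ and $N\le c\big(n^{3/2}+n\log(1/\varepsilon)\big)$, or*

*(b) $R\le c\rho_\varepsilon$.*

*Then there is a random model in $\mathcal M_n(L_0,\beta_0,R)$, of dimension polynomial in $n$, $R$ and $N$, on which every local algorithm fails. That is, with probability at least $9/10$, each of its first $N$ queries has $\mathcal L>\varepsilon$.*

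Part (a) matches the bound for normalized GD. Part (b) shows that no dimension-free guarantee exists below radius $c\rho_\varepsilon$.

For fixed $\varepsilon$, Proposition 4.3 trains the same models in $O(n)$ steps within radius $O(\sqrt n)$. The restriction to the averaged loss is therefore necessary, since an algorithm that sees individual outputs can switch to the square loss.

## 5. Construction of the Hard Models

The construction has three parts. The first already gives the $n^2$ bound for GD.

### 5.1. Concentrating the Loss

Suppose that a total loss of order $n$ is shared equally by $k$ samples. Uniform conditioning then forces a slope of only about $\sqrt k$ in the total loss. Passing that loss to $k/4$ other samples takes a distance of order $n/k$, so only a fraction of order $k^{-1/2}$ needs to be lost on the way. These fractions are summable along a geometric sequence of group sizes. A constant share of the loss can therefore end up on boundedly many samples.

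Given a partition of $\{1,\dots,m\}$ into groups, let $\lambda_i=k^{-1/2}$ when $i$ belongs to a group of size $k$. Call $(w,s)\in\mathbb R^m\times\mathbb R$ *admissible* if $w$ is constant on each group and $-s_+\lambda\le w\le0$.

**Lemma 5.1.** *For all large $m$ there are a partition, a smooth curve $\Gamma:\mathbb R\to\mathbb R^m$ whose coordinates agree within each group, and a number $s_*\ge4^{-11}m$, such that:*

1. *$\Gamma(0)=0$, $|\Gamma_i'|\le5$ and $|\Gamma_i''|\le C\log^2m/m$.*
2. *If $(w,s)$ is admissible and $a=\ell'(w+\Gamma(s))$, then $-\langle a,\Gamma'(s)\rangle\ge\|a\|$.*
3. *If $(w,s)$ is admissible and $s\le s_*$, then $\sum_i\ell(w_i+\Gamma_i(s))\ge m/128$.*

On the model $z(w,s)=w+\Gamma(s)$, GD stays admissible, so it must travel the distance $s_*$.

### 5.2. Hiding the Short Path

A general algorithm could train that model by moving $w$ alone. The next lemma preserves the conditioning while making the loss locally independent of every parameter except $s$. Let $S(s)=\sum_i\ell(\Gamma_i(s))$.

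**Lemma 5.2.** *For all large $m$ there is a smooth map $u:\mathbb R\times\mathbb R^{m+2}\to\mathbb R^m$ with $u(0,0)=0$ such that:*

1. *Everywhere, $\|\nabla u_i\|\le C$ and $\|\nabla^2u_i\|\le C$.*
2. *Everywhere, its Jacobian satisfies $\|J_u^\top b\|\ge c\|b\|$.*
3. *If $\|\xi\|\le1/2$, then $\sum_i\ell(u_i(s,\xi))=S(s)$.*

### 5.3. Making Each Unit of Distance Costly

We use half of the samples for $u$. The mean output of the other half is $s/\sqrt n+\chi(\sqrt n\,v)/n$, where $v$ is a new block of parameters. To increase $s$ by one without raising this mean, an algorithm must decrease $\chi$ by $\sqrt n$. We choose $\chi$ to be hard to decrease, although its gradient is never small.

Let $O_k=\{v:|v_j|<1/2\text{ for all }j\ge k\}$. Let $v_{\le k}$ be $v$ with its coordinates after the $k$-th set to zero.

**Lemma 5.3.** *Let $K\ge2$ be an integer and $T=K^2$. There is a $C^1$ function $\chi:\mathbb R^T\to\mathbb R$ with $\chi(0)=0$ such that:*

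1. *Everywhere $c\le\|\nabla\chi\|\le C\sqrt K$, and $\nabla\chi$ is $C$-Lipschitz.*
2. *On $O_k$, $\chi(v)=\chi(v_{\le k})$.*
3. *On $O_k$ with $k\le T/2$, $\chi\ge-7T$.*

The Lipschitz constant is $O(T^{1/4})$. The bound $O(T^{1/2})$ for the chain of Carmon et al. would be too large for Assumption 3.1.

## 6. Conclusion

Under uniform conditioning alone, the extra factor $n$ for the logistic loss is necessary for constant-step GD at fixed accuracy, even from zero outputs. Normalization reduces it to $\sqrt n$, and no local algorithm does better in high dimension. The mechanism uses the linear growth of the loss on misclassified samples, which rates stated only in terms of $\varepsilon$ do not reveal.

These are worst-case results, and we do not claim that standard networks at random initialization behave this way. Three questions remain open: (1) whether such networks can concentrate the loss on some datasets, (2) the exact rates for mini-batch SGD, and (3) the complexity of local algorithms when $\beta$ tends to zero with $n$.

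## A. Proofs

We use the following elementary facts throughout:
$$0<\ell''\le\min\{\ell',\tfrac14\},\qquad \ell'=1-e^{-\ell},\qquad \max\{t,\ell'(t)\}\le\ell(t)\le e^t,\qquad \ell'(t+t')\le e^{|t'|}\ell'(t).$$

### A.1. Proofs of the upper bounds

**Proof of Lemma 4.1.** Let $a=\ell'(z)$. The first inequality follows from $\nabla\mathcal L=J^\top a/n$. Next, $a_i\ge\frac12\min\{1,\ell(z_i)\}$. If some $\ell(z_i)\ge1$, then $\|a\|\ge1/2$. Otherwise $\|a\|\ge\|a\|_1/\sqrt n\ge\sqrt n\,\mathcal L/2$. □

**Proof of Proposition 4.2.** For $\theta,\theta+\Delta\in\mathcal B(R)$, the increments $e_i=z_i(\theta+\Delta)-z_i(\theta)$ satisfy
$$|e_i|\le L\|\Delta\|,\qquad |e_i-\langle\nabla z_i(\theta),\Delta\rangle|\le\beta\|\Delta\|^2/2.\tag{1}$$
Since $\ell'\le1$ and $\ell''\le1/4$, the remainder $\mathcal L(\theta+\Delta)-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),\Delta\rangle$ is at most $\bar\beta\|\Delta\|^2/2$.

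Let $a=\ell'(z(\theta))$. If $L\|\Delta\|\le1$, then $\ell''\le3a_i$ between $z_i$ and $z_i+e_i$. The remainder is then also at most
$$(\beta+3L^2)\frac{\|a\|_1}{2n}\|\Delta\|^2\le\frac{\|\nabla\mathcal L(\theta)\|}{2\gamma}\|\Delta\|^2,$$
because $\|a\|_1\le\sqrt n\|a\|\le n^{3/2}\|\nabla\mathcal L\|$. This is a relaxed smoothness bound of the kind used by Zhang et al. (2020).

Write $\mathcal L_t=\mathcal L(\theta_t)$ and $\Delta_t=\theta_{t+1}-\theta_t$. For both methods, every step inside the ball satisfies
$$\mathcal L_t-\mathcal L_{t+1}\ge\tfrac12\|\Delta_t\|\,\|\nabla\mathcal L(\theta_t)\|\ge\tfrac12\|\Delta_t\|\,\varphi_n(\mathcal L_t).\tag{2}$$
As $\varphi_n$ is non-decreasing, induction on $t<\mathcal T_\varepsilon$ gives
$$\sum_{k<t}\|\Delta_k\|\le2\int_{\mathcal L_t}^{\log2}\frac{dx}{\varphi_n(x)}\le4\rho_\varepsilon.$$
The induction continues because each step has length at most 4, so that $\theta_{t+1}\in\mathcal B(8\rho_\varepsilon)$.

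For normalized GD this reads $t\gamma\le4\rho_\varepsilon$. For GD, (2) gives $\mathcal L_k-\mathcal L_{k+1}\ge\eta\varphi_n(\mathcal L_k)^2/2$, and so
$$\frac{\eta t}2\le\int_\varepsilon^{\log2}\frac{dx}{\varphi_n(x)^2}\le4n^2+\frac{4n}\varepsilon.$$
Both bounds hold for every $t<\mathcal T_\varepsilon$, which proves the claims. □

**Proof of Proposition 4.3.** Let $\eta=1/(L^2+\beta M)$ and $Q_t=Q(\theta_t)$, so that $Q_0=M^2/2$. While $Q\le Q_0$, we have $\|z+M\mathbf 1\|_1/n\le\sqrt{2Q}\le M$. Steps then have length at most $M$, and by (1) the Taylor remainder of $Q$ is at most $(L^2+\beta M)\|\Delta\|^2/2$.

Assumption 3.2 gives $\|\nabla Q\|^2\ge2Q/n$. Every step inside the ball therefore satisfies
$$Q_{t+1}\le Q_t-\tfrac\eta2\|\nabla Q(\theta_t)\|^2\le(1-\eta/n)Q_t,$$
$$\|\Delta_t\|\le\frac{2(Q_t-Q_{t+1})}{\|\nabla Q(\theta_t)\|}\le2\sqrt{2n}\big(\sqrt{Q_t}-\sqrt{Q_{t+1}}\big).$$
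By induction, the path has length at most $2M\sqrt n$ and every step stays in $\mathcal B(R)$. Finally, $\mathcal L(\theta_t)\le\ell(-M)+\sqrt{2Q_t}\le\varepsilon/2+Me^{-\eta t/(2n)}$. □

**Proof of Proposition 4.5.** By the proof of Proposition 4.2, the iterates up to time $\mathcal T_\varepsilon$ lie in $\mathcal B(R)$. Choose $\theta^\circ$ with $J(0)\theta^\circ=-M\mathbf 1$ and $\|\theta^\circ\|\le M\sqrt n\le R$. By (1), $z_i(\theta^\circ)\le1-M$.

Let $V_t=\|\theta_t-\theta^\circ\|^2+2\eta\mathcal L_t$. Since $\eta\le4$ and $M\ge3$, we have $V_0\le2nM^2$. Whenever $V_t\le2nM^2$, (1) gives
$$z_i(\theta_t)+\langle\nabla z_i(\theta_t),\theta^\circ-\theta_t\rangle\le2-M.$$
Convexity and monotonicity of $\ell$ then yield $\langle\nabla\mathcal L(\theta_t),\theta_t-\theta^\circ\rangle\ge\mathcal L_t-\varepsilon/2$.

By (2), $\|\Delta_t\|^2\le2\eta(\mathcal L_t-\mathcal L_{t+1})$. Hence $V_{t+1}\le V_t-\eta\varepsilon$ for $t<\mathcal T_\varepsilon$. The claim follows because $V_t\ge0$. □

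### A.2. Proofs of the constructions

Fix a smooth non-decreasing function $q$ with $q=0$ on $(-\infty,0]$, $q=1$ on $[1,\infty)$ and $q'\le2$. Set
$$\psi(t)=q(2t-1),\qquad \Psi(t)=\int_0^t\psi(|x|)\,dx,\qquad \zeta(t)=1-q(t-1).$$
The function $\Psi$ is odd and non-decreasing. It vanishes on $[-\frac12,\frac12]$, has slope 1 outside $(-1,1)$, and satisfies $|\Psi|\le\frac12$ on $[-1,1]$.

**Proof of Lemma 5.1.**

*Groups.* Let $P$ be the largest integer with $E:=4^{P+15}\le m/16$. Then $E>m/64$. For $1\le j\le P$, group $j$ has size $k_j=4^{P+8-j}$. Group 0 contains the remaining $k_0\ge m/2$ samples. In this proof, subscripts on $\Gamma,w,a,\lambda$ refer to groups.

Put $s_0=0$ and, for $j\ge1$,
$$h_j=4^{j+7},\qquad s_j=h_j+\frac{\sqrt{Eh_j}}{100P}.$$
Then $k_jh_j=E$ for $1\le j\le P$, and $s_*:=s_P\ge4^{-8}E\ge4^{-11}m$. For $1\le j\le P$ let
$$\delta_j=h_j^{-1/2}+\frac{2\lambda_js_{j+1}}{h_j}=h_j^{-1/2}+8k_j^{-1/2}+\frac1{25P}.$$
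Since $h_1=k_P=4^8$, we have $\sum_j\delta_j\le\frac{18}{256}+\frac1{25}<\frac16$.

Group $j$ will receive an amount $E_j$ of loss and release an amount $F_j$, where
$$F_0=k_0/2,\qquad E_1=E,\qquad F_j=E_j-2\delta_jE,\qquad E_{j+1}=E_j-3\delta_jE\quad(1\le j\le P).$$
All these numbers except $F_0$ lie in $[E/2,E]$.

*The curve.* Let $q_j(s)=q\big(\frac{s-s_j}{s_{j+1}-s_j}\big)$ for $0\le j<P$, and let $q_P=0$. Define
$$\Gamma_0(s)=-\tfrac12q_0(s)-\lambda_0s,\qquad \Gamma_j(s)=\frac{E_jq_{j-1}(s)-F_jq_j(s)}{k_j}-\lambda_js\quad(1\le j\le P).$$

*Property 1.* At any $s$, at most one $q_j$ varies. Its coefficients are at most $h_{j+1}$ in absolute value, and $s_{j+1}-s_j\ge s_{j+1}/2$. First derivatives are therefore at most $1+4h_{j+1}/s_{j+1}\le5$. Second derivatives are at most $Ch_{j+1}/s_{j+1}^2\le CP^2/E\le C\log^2m/m$.

*Property 2.* We have
$$-\langle a,\Gamma'(s)\rangle=\sum_{j=0}^P\sqrt{k_j}\,a_j+\sum_{j=0}^{P-1}q_j'(s)\,(a_jF_j-a_{j+1}E_{j+1}).$$
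The first sum is at least $\|a\|$. As $a_{j+1}\le1$, it suffices to prove that $a_jF_j\ge E_{j+1}$ for $s\in[s_j,s_{j+1}]$.

For $j=0$, admissibility gives $w_0+\Gamma_0\ge-\frac12-2\lambda_0s_1$. This is at least $-1$ for large $m$, because $\lambda_0s_1=O(m^{-1/2}+1/P)$. Thus $a_0\ge1/4$ and $a_0F_0\ge m/16\ge E_1$.

For $j\ge1$, admissibility and the definition of $\delta_j$ give
$$w_j+\Gamma_j\ge2\delta_jh_j-2\lambda_js_{j+1}\ge\delta_jh_j\ge1/\delta_j.$$
Thus $a_j\ge1-e^{-1/\delta_j}\ge1-\delta_j$, and $a_jF_j\ge F_j-\delta_jE=E_{j+1}$.

*Property 3.* For $s\le0$ all outputs are non-negative, so the total loss is at least $m\log2$. For $0\le s\le s_*$, the total loss is at least $\sum_jk_j\ell(\Gamma_j(s)-\lambda_js)$. This function is non-increasing in $s$, by Property 2 applied at $(-s\lambda,s)$. At $s_*$, its last term alone is at least
$$E_P-2k_P\lambda_Ps_P\ge E_P-\delta_PE\ge E/2\ge m/128.\qquad\square$$

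**Proof of Lemma 5.2.** Write $\xi=(w,\sigma,\nu)\in\mathbb R^m\times\mathbb R\times\mathbb R$, $r=\|(w,\sigma)\|$ and $Z=w+\Gamma(s+\sigma)$. Let $\tau(s,w,\sigma)$ be the unique real solution of
$$\sum_i\ell(Z_i-\tau)=S(s).\tag{3}$$
It is smooth by the implicit function theorem. Define
$$H=\Psi(\nu+\psi(r))+\Psi(\nu-\psi(r)),\qquad u=Z+(H-\zeta(r)\tau)\mathbf 1.$$
If $\|\xi\|\le1/2$, then $H=0$ and $\zeta(r)=1$, so (3) gives Property 3. Also $u(0,0)=0$.

*Property 1.* The functions $Z_i$, $H$ and $\zeta(r)$ have universally bounded gradients and Hessians. Since $\zeta(r)=0$ for $r\ge2$, it remains to bound $\tau$ and its first two derivatives when $r\le2$.

In that region $|Z_i-\Gamma_i(s)|\le12$, so $|\tau|\le12$ by monotonicity of $\ell$. Hence $a=\ell'(Z-\tau\mathbf 1)$ and $\bar a=\ell'(\Gamma(s))$ agree coordinatewise up to a factor $e^{24}$. Differentiating (3) along a line of unit speed gives
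$$\|a\|_1\dot\tau=\sum_ia_i\dot Z_i-\dot S,\qquad \|a\|_1\ddot\tau=\sum_ia_i\ddot Z_i+\sum_i\ell''(Z_i-\tau)(\dot Z_i-\dot\tau)^2-\ddot S.$$
Because $\ell''\le\ell'$, both $|\dot S|$ and $|\ddot S|$ are at most $C\|\bar a\|_1\le C\|a\|_1$. The first identity gives $|\dot\tau|\le C$, and the second then gives $|\ddot\tau|\le C$.

*Property 2.* Let $G=\|J_u^\top b\|$ and $B=\langle b,\mathbf 1\rangle$. The $\nu$-component of $J_u^\top b$ gives $|B|\,\partial_\nu H\le G$. Since $\Psi'\ge0$ and $0\le\psi'\le4$, we have $\|\nabla H\|\le5\,\partial_\nu H$. The map $\tilde u=Z-\zeta(r)\tau\mathbf 1$ therefore satisfies $\|J_{\tilde u}^\top b\|\le6G$.

If $r\ge1$, then $\psi(r)=1$ and $\partial_\nu H\ge1$, so $|B|\le G$. The $w$-component of $J_{\tilde u}^\top b$ is $b-B\nabla_w(\zeta\tau)$. Hence $\|b\|\le CG$.

If $r<1$, then $\tilde u=Z-\tau\mathbf 1$ locally. We have $(\partial_s-\partial_\sigma)Z=0$, and (3) gives
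$$\nabla_w\tau=\frac a{\|a\|_1},\qquad(\partial_s-\partial_\sigma)\tau=-\frac{S'(s)}{\|a\|_1}.$$
With $B'=B/\|a\|_1$, it follows that $\|b-B'a\|\le6G$ and $|B'S'(s)|\le6\sqrt2\,G$. Property 2 of Lemma 5.1 at the admissible pair $(0,s)$ gives $|S'(s)|\ge\|\bar a\|\ge e^{-24}\|a\|$. Hence
$$\|b\|\le\|b-B'a\|+|B'|\,\|a\|\le CG.\qquad\square$$

**Proof of Lemma 5.3.** With the convention $v_0=1$, let
$$p_j(v)=-\Psi(v_j)-\psi(v_{j-1})\ell'(v_j)-6j/K,\qquad1\le j\le T.$$
Let $\Lambda=\{\alpha\in[0,1]^T:\sum_j\alpha_j=K\}$, and define
$$\Phi(p)=\max_{\alpha\in\Lambda}\big\{\langle\alpha,p\rangle-\tfrac12\|\alpha\|^2\big\},\qquad\chi(v)=\Phi(p(v))-\Phi(p(0)).$$
The shifts $6j/K$ follow Nemirovski & Yudin (1983). We replace their maximum by the sum of the $K$ largest entries, smoothed as in Nesterov (2005).

The maximizer $\alpha=\nabla\Phi(p)$ is the projection of $p$ onto $\Lambda$. It is thus 1-Lipschitz in $p$, and $\alpha_j=\min\{1,(p_j-t)_+\}$ for some real $t$.

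*Properties 2 and 3.* On $O_k$, we have $p_j=-6j/K$ for all $j>k$, which gives Property 2. If $k\le T/2\le T-K$, testing $\Phi$ with the indicator of the last $K$ coordinates gives $\Phi\ge-6T-K/2\ge-7T$. Since $p(0)\le0$, we also have $\Phi(p(0))\le0$. Property 3 follows.

*Property 1.* Omitting the last term when $j=T$,
$$-\partial_j\chi=\alpha_j\big[\psi(|v_j|)+\psi(v_{j-1})\ell''(v_j)\big]+\alpha_{j+1}\psi'(v_j)\ell'(v_{j+1}).\tag{4}$$
Thus $\|\nabla\chi\|\le C\|\alpha\|\le C\sqrt K$. The right side of (4) is a $C$-Lipschitz function of $(\alpha_j,\alpha_{j+1},v_{j-1},v_j,v_{j+1})$, and $v\mapsto\alpha$ is $C$-Lipschitz. Summing squares over $j$ shows that $\nabla\chi$ is $C$-Lipschitz.

For the lower bound, call $j$ *open* if $|v_j|\ge1$ or $v_{j-1}\ge1$, and *closed* otherwise. All terms in (4) are non-negative, and $\ell''\ge1/6$ on $[-1,1]$. So $|\partial_j\chi|\ge\alpha_j/6$ for open $j$, and it suffices to show that $\sum_{j\text{ open}}\alpha_j^2\ge1/4$.

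If the open indices have total weight at least $K/2$, this follows from Cauchy-Schwarz and $T=K^2$.

Otherwise, more than $K/2$ closed indices have positive weight. Let $j_1$ be the largest of them, and let $j_0$ be the first index with $v_{j_0}<1$. Then $j_0$ is open and precedes every closed index, so $j_1-j_0>K/2$. Since $v_{j_0}<1$ and $|v_{j_1}|<1$,
$$p_{j_0}-p_{j_1}\ge-\tfrac32-\tfrac12+6(j_1-j_0)/K\ge1.$$
As $\alpha_{j_1}>0$, we have $p_{j_1}>t$. Therefore $\alpha_{j_0}=1$. □

### A.3. Proofs of the lower bounds

**Proof of Theorem 4.4.**

*Case $\varepsilon\ge1/n$.* It suffices to prove $\mathcal T_\varepsilon\ge cn^2/\eta$. Apply Lemma 5.1 with $m=n$ and take $z(w,s)=w+\Gamma(s)$. Then $JJ^\top=I+\Gamma'\Gamma'^\top$ and $\|\nabla z_i\|\le\sqrt{26}$, so $z\in\mathcal M_n(L,\beta,\infty)$.

Suppose that the iterate $(w,s)$ is admissible with $s\ge0$, and let $a=\ell'(z)$. The next iterate is
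$$w^+=w-\frac\eta na,\qquad s^+=s-\frac\eta n\langle a,\Gamma'(s)\rangle\ge s+\frac\eta n\|a\|.$$
The vector $a$ is constant on groups, so $a_i\le\lambda_i\|a\|$. Hence $(w^+,s^+)$ is admissible, and by induction so are all iterates.

By Property 3, the iterate at time $\mathcal T_\varepsilon$ has $s>s_*$. Cauchy-Schwarz and (2) give
$$(4^{-11}n)^2\le s_*^2\le\mathcal T_\varepsilon\sum_{t<\mathcal T_\varepsilon}\|\Delta_t\|^2\le2\eta\,\mathcal T_\varepsilon\log2.$$

*Case $\varepsilon<1/n$.* It suffices to prove $\mathcal T_\varepsilon\ge cn/(\eta\varepsilon)$. Take $z(\theta)=\theta$. All coordinates of $\theta_t$ equal a number $x_t$ with $x_{t+1}=x_t-\frac\eta n\ell'(x_t)$. Since $\eta\le n$ and $\ell'(x)\le\min\{1,e^x\}$, we have $e^{-x_{t+1}}\le e^{-x_t}+2\eta/n$. Thus $\mathcal L_t\ge\ell'(x_t)\ge1/(2+2\eta t/n)$, which gives $\mathcal T_\varepsilon\ge n/(4\eta\varepsilon)$. □

**Proof of Theorem 4.6.**

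*Step 1: the model.* Let $m=\lfloor n/2\rfloor$. Take $u$ from Lemma 5.2 and $\chi$ from Lemma 5.3, with an integer $2\le K\le n$ to be chosen below. The parameters are $s\in\mathbb R$, $\xi\in\mathbb R^{m+2}$, $v\in\mathbb R^T$, and a vector $\omega$ in the hyperplane $\mathbf 1^\perp\subset\mathbb R^{n-m}$. We identify this parameter space isometrically with $\mathbb R^{d_0}$, where $d_0=n+T+2$. Set
$$\hat z=\big(u(s,\xi),\ \omega+W\mathbf 1\big),\qquad W=\frac s{\sqrt n}+\frac{\chi(\sqrt n\,v)}n.$$
Then $\hat z(0)=0$. Since $K\le n$, each coordinate of $\hat z$ is $C$-Lipschitz and $C$-smooth.

To check conditioning, split $b=(b',b'')$ according to the two blocks. Put $B=\langle b'',\mathbf 1\rangle$ and $G=\|J_{\hat z}^\top b\|$.

- The $v$-component gives $|B|/\sqrt n\le CG$.
- The $\omega$-component bounds the projection of $b''$ onto $\mathbf 1^\perp$ by $G$. Hence $\|b''\|\le CG$.
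- The $(s,\xi)$-component is $J_u^\top b'+(B/\sqrt n,0)$. Hence $\|b'\|\le CG$.

So $\|b\|\le A\|J_{\hat z}^\top b\|$ everywhere, for a universal constant $A$.

*Step 2: points of small loss.* If $\|\xi\|\le1/2$, Lemma 5.2 and Jensen's inequality give
$$n\mathcal L=S(s)+\sum_i\ell(\omega_i+W)\ge S(s)+\frac n2\ell(W).\tag{5}$$
Suppose also that $\mathcal L\le\varepsilon\le1/400$. Then $S(s)<m/128$, so Lemma 5.1 gives $s>s_*\ge c_1n$, where $c_1=4^{-12}$. Moreover $\ell(W)\le2\varepsilon$, so $e^W\le4\varepsilon\le\sqrt\varepsilon$. Since $\chi(\sqrt n\,v)=nW-\sqrt n\,s$, we have shown that
$$\|\xi\|\le\tfrac12\ \text{ and }\ \mathcal L\le\varepsilon\quad\Longrightarrow\quad s>c_1n\ \text{ and }\ \chi(\sqrt n\,v)\le-c_1\sqrt n\,\rho_\varepsilon.\tag{6}$$

*Step 3: random rotation.* Let $\pi(\theta)=\zeta(\|\theta\|/R)\,\theta$. This smooth map is the identity on $\mathcal B(R)$, and its values have norm at most $2R$. Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, and define
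$$z(\theta)=\hat z\big(AU^\top\pi(\theta)\big).$$
By Step 1, $z\in\mathcal M_n(L_0,\beta_0,R)$ for universal constants $L_0,\beta_0$. From now on, $(s,\xi,v,\omega)$ denotes $AU^\top\pi(\theta)$.

Let $\mathcal L^{(t)}$ be the function of $\theta$ given by the equality in (5), with $v$ replaced by $v_{\le t}$ (and $v_{\le t}=v$ for $t\ge T$). It depends only on the columns of $U$ that correspond to $s$, $\omega$ and $v_{\le t}$.

Fix the seed of the algorithm. Consider an auxiliary run whose $t$-th query $\tilde\theta_t$ is answered using $\mathcal L^{(t)}$. Then $\tilde\theta_t$ is determined by the columns for $s$, $\omega$ and $v_{\le t-1}$. Given these, every other column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. At $\tilde\theta_t$ we therefore have
$$\mathbb E\Big[\|\xi\|^2+\sum_{j\ge t}v_j^2\Big]\le\frac{4A^2R^2d_0}{d-d_0}.$$
Take $d=d_0+\lceil160\,nNA^2R^2d_0\rceil$. By Markov's inequality and a union bound, with probability at least $9/10$,
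$$\|\xi\|^2+\sum_{j\ge t}v_j^2<\frac1{4n}\qquad\text{at }\tilde\theta_t,\text{ for every }t\le N.$$
On this event, $\|\xi\|<1/2$ and $\sqrt n\,v\in O_t$ throughout a neighborhood of $\tilde\theta_t$. Lemmas 5.2 and 5.3 show that $\mathcal L=\mathcal L^{(t)}$ there. By induction on $t$, the first $N$ queries of the true run coincide with those of the auxiliary run.

*Step 4: part (a).* Choose $K=\lfloor(c_1\sqrt n\,\rho_\varepsilon/8)^{1/2}\rfloor$. For large $n$ we have $K\ge2$, and $\varepsilon\ge e^{-n}$ gives $K\le n$. If $c$ is small enough, then $N\le c\sqrt n\,\rho_\varepsilon\le T/2$. On the event of Step 3, Lemma 5.3 gives
$$\chi(\sqrt n\,v)\ge-7T>-c_1\sqrt n\,\rho_\varepsilon$$
at each of the first $N$ queries. By (6), each of them has $\mathcal L>\varepsilon$.

*Step 5: part (b).* If $\log(1/\varepsilon)\le\sqrt n$, take $K=2$. Then $|s|\le2AR\le4Acn\le c_1n$ everywhere, provided $c$ is small. On the event of Step 3, (6) again gives $\mathcal L>\varepsilon$ at each of the first $N$ queries.

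If $\log(1/\varepsilon)>\sqrt n$, use the deterministic model $z=\pi$ on $\mathbb R^n$ instead. Its mean output is at least
$$-2R/\sqrt n\ge-4c\log(1/\varepsilon)>-\tfrac12\log(1/\varepsilon)$$
when $c<1/8$. Jensen's inequality then gives $\mathcal L\ge\log(1+\sqrt\varepsilon)>\varepsilon$ everywhere. □
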